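\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,times}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\let\eps=\varepsilon
\let\D=\Delta
\let\s=\sigma
\let\ls=\leqslant
\let\gs=\geqslant
\def\pr{\mathbf{P}}
\def\E{\mathbf{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Av}{Av}

\title{On the optimal almost sure rate of estimation of the Hurst index and the diffusion coefficient of a fractional diffusion process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fractional diffusion process, such as the fractional Gompertz process, is observed at the times $k/n$, $k=0,\dots,n$. We find the best possible almost sure rate of convergence of an estimator of its Hurst index $H$, together with the exact constant. The rate is
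\[
n^{-1/2}(\ln n)^{1/(4H+2)}(\ln\ln n)^{H/(2H+1)}.
\]
It is faster than the rate known for quadratic variations and slower than that of the law of the iterated logarithm. The lower bound holds for every estimator at almost every parameter value. An explicit estimator attains it, and for $H>1/2$ this estimator needs no knowledge of the coefficients of the equation. We solve the same problem for the diffusion coefficient and for the quadratic variation of an It\^o process.
\end{abstract}

\section{Introduction}

Consider the stochastic differential equation
\begin{equation}\label{e:sde}
X_t=x_0+\int_0^t b(X_s)\,ds+\s\int_0^t g(X_s)\,dB^H_s,\qquad 0\ls t\ls 1,
\end{equation}
where $B^H$ is a fractional Brownian motion (fBm) and $\s>0$. The choice $b(x)=\alpha x-\beta x\ln x$, $g(x)=x$ gives the fractional Gompertz process. A single path is observed on the uniform grid of step $1/n$. Many strongly consistent estimators of $H$ and $\s$ are known in this setting. We ask how fast the best of all estimators converges along almost every path.

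Kubilius and Mishura \cite{KMi} proved the almost sure bound $O(n^{-1/2}\ln^{1/2}n)$ for the error of the normalized quadratic variations of fBm. They deduced the bound $O(n^{-1/4}\ln^{1/4+\eta}n)$, $\eta>0$, for an estimator of $H$ which does not use $g$. Kubilius and Melichov \cite{KMe} compared four estimators of $H$ and four estimators of $\s$ for the Gompertz process. The best almost sure bound stated there for $H$ is $O(n^{-1/2}\ln^{1/2}n)$, and their results on $\s$ take an almost sure rate for $H$ as a hypothesis. Further almost sure bounds for particular statistics are given in \cite{HS} and \cite{LN}. These results leave open which rate is the best possible.

Optimality is understood for convergence in distribution. For fBm with both parameters unknown, the rate for $H$ is $n^{-1/2}$ and efficient estimators exist (see \cite{BF}, \cite{FT}). For a growing sample of independent observations, a guarantee which holds for all $n$ costs a further factor $(\ln\ln n)^{1/2}$ (see \cite{Fa}, \cite{DH}). One might therefore expect the almost sure rate $(\ln\ln n/n)^{1/2}$. We show that this rate is unattainable, that the rate $(\ln n/n)^{1/2}$ can be improved, and we locate the exact boundary between them. As far as we know, the result is new even for the variance of a Brownian motion.

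The reason is that the uniform grids are not nested. Suppose that a statistic uses only the frequencies up to about $M\ll n$. Its error has two parts. The first has variance of order $1/M$ and is shared by all grids of comparable size, so it obeys an iterated logarithm bound. The second is caused by aliasing. Its variance is only of order $M^{-1}(M/n)^{2H+1}$, but it is renewed from each grid to the next. This suggests an almost sure error of order
\[
\sqrt{\frac{\ln\ln n}{M}}+\sqrt{\frac{\ln n}{M}\Big(\frac Mn\Big)^{2H+1}},
\]
and the minimum over $M$ is the rate in the abstract. The main work is to prove that no estimator, of whatever form, does better.

Section 2 contains the lower bounds and the estimators that attain them. In Section 3 they are compared with other estimators. Sections 4 and 5 prepare the proofs, which are given in Section 6. The Appendix verifies our standing assumption for equation (\ref{e:sde}).

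\section{Estimators}

Put $t^n_k=k/n$ and
\[
\D^{(1)}_kX=X(t^n_k)-X(t^n_{k-1}),\qquad \D^{(2)}_kX=X(t^n_{k+1})-2X(t^n_k)+X(t^n_{k-1}).
\]
An \emph{estimator} is a sequence whose $n$th term is a Borel function of $X(t^n_0),\dots,X(t^n_n)$. We use only the following property of $X$, in which $0<H<1$ and $\s>0$.

\begin{itemize}
\item[(A)] $X_t=F(Y_t)$, where $F\in C^2(\R)$, $F'>0$, and the law of $Y$ on $C[0,1]$ is absolutely continuous with respect to the law of $\s B^H$.
\end{itemize}

For the Gompertz process (A) holds with $F(y)=x_0e^y$. Write $\ln_2n=\ln\ln n$, let $\zeta$ be the Riemann zeta function, and set
\begin{equation}\label{e:M}
a=2H+1,\qquad \kappa=\frac{\pi/a}{\sin(\pi/a)},\qquad
M_n=M_n(H)=n\Big(\frac{\ln_2n}{8H\zeta(a)\ln n}\Big)^{1/a}.
\end{equation}
All the rates below are expressed through
\[
r_n=r_n(H)=\Big(\frac{a\ln_2n}{4H\kappa M_n}\Big)^{1/2}
=\Big(\frac{a}{4H\kappa}\Big)^{1/2}\big(8H\zeta(a)\big)^{\frac1{2a}}\,
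\frac{(\ln n)^{\frac1{4H+2}}(\ln_2n)^{\frac H{2H+1}}}{\sqrt n}\,.
\]

\subsection{Lower bounds}

\begin{thm}\label{t:lower}
Fix $F$, and let $H_n$ and $\s_n$ be arbitrary estimators. For the parameter values indicated below, the following inequalities hold a.s.\ for every process satisfying {\rm(A)}.

{\rm(a)} For Lebesgue almost every $(H,\s)\in(0,1)\times(0,\infty)$,
\[
\limsup_{n\to\infty}\frac{|H_n-H|}{r_n}\gs\frac1\kappa\,,\qquad
\limsup_{n\to\infty}\frac{|\s_n/\s-1|}{r_n\ln n}\gs\frac1\kappa\,.
\]

{\rm(b)} For every $H$ and almost every $\s$,
\[
\limsup_{n\to\infty}\frac{|\s_n/\s-1|}{r_n}\gs1 .
\]

{\rm(c)} For every $\s$ and almost every $H$,
\[
\limsup_{n\to\infty}\frac{|H_n-H|}{r_n/\ln n}\gs1 .
\]
\end{thm}

\begin{rem}
Part {\rm(b)} covers estimators which know $H$, and part {\rm(c)} covers estimators which know $\s$. A constant estimator shows that the exceptional null sets cannot be omitted.
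\end{rem}

\subsection{Hurst index estimator}

For $0<h<1$ let
\begin{gather*}
f_h(\lambda)=A_h|\lambda|^{-2h-1},\qquad A_h=\frac{\Gamma(2h+1)\sin\pi h}{(2\pi)^{2h+1}},\qquad p_h(\lambda)=16\sin^4(\pi\lambda)f_h(\lambda),\\
R_h(l)=\int_\R\cos(2\pi l\lambda)\,p_h(\lambda)\,d\lambda,\qquad \rho_h(l)=R_h(l)/R_h(0).
\end{gather*}
Thus $R_h$ and $\rho_h$ are the covariance and the correlation of the second differences of $B^h$ at unit step. A dot denotes differentiation with respect to the Hurst index.

Let $K=\lfloor\ln^2n\rfloor$ and $k_n=\lfloor n^{1/4}\rfloor$. Split $\{1,\dots,n-K-1\}$ into $k_n$ intervals $\Lambda$ whose lengths differ by at most one. Define the empirical correlations, for $|l|\ls K$, and a pilot estimator by
\[
\widehat\rho(l)=\frac1{k_n}\sum_\Lambda\frac{\sum_{k\in\Lambda}\D^{(2)}_kX\,\D^{(2)}_{k+|l|}X}{\sum_{k\in\Lambda}(\D^{(2)}_kX)^2},\qquad
\widetilde H_n=\frac{\ln\big(6+8\widehat\rho(1)+2\widehat\rho(2)\big)}{2\ln2}\,.
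\]

Next we define the weights. Fix a smooth $\chi:\R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $x>0$ and $M\gs16$ put
\[
\chi_M(x)=\chi\Big(\frac{\ln x}{\sqrt{\ln_2M}}\Big),\qquad \nu(x)=\frac{\chi_M(x)}{1+x^{2h+1}},\qquad
\bar\mu=\frac{\int_0^\infty\nu(x)\ln x\,dx}{\int_0^\infty\nu(x)\,dx},
\]
\[
w_0(x)=\frac{\nu(x)}{2\int_0^\infty\nu(u)\,du},\qquad
w_1(x)=-\frac{(\ln x-\bar\mu)\nu(x)}{2\int_0^\infty(\ln u-\bar\mu)^2\nu(u)\,du},
\]
and, with $\eps=M/n$,
\[
c_i(l;h,M)=\int_0^\infty\frac{w_i(x)\cos(2\pi l\eps x)}{p_h(\eps x)}\,dx,\qquad i=0,1.
\]
Let $\mathcal M=\{\exp(j/\ln j):j=10,11,\dots\}$. Let $\widetilde M_n$ be the least element of $\mathcal M$ which is not below $M_n(\widetilde H_n)$, and let $\tilde c_i(l)=c_i(l;\widetilde H_n,\widetilde M_n)$. Our estimator is
\[
\widehat H_n=\widetilde H_n+\frac{\sum_{|l|\ls K}\tilde c_1(l)\big(\widehat\rho(l)-\rho_{\widetilde H_n}(l)\big)}{\sum_{|l|\ls K}\tilde c_1(l)\,\dot\rho_{\widetilde H_n}(l)}\,.
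\]
Whenever one of our estimators is undefined we give it the value $1/2$. The proofs show that a.s.\ this happens for finitely many $n$ only.

\begin{thm}\label{t:H}
Let {\rm(A)} hold with $1/2<H<1$. Then
\begin{equation}\label{e:upperH}
\limsup_{n\to\infty}\frac{|\widehat H_n-H|}{r_n}\ls\frac1\kappa\qquad a.s.
\end{equation}
If $\widehat H_n$ is computed from $Y=F^{-1}(X)$ instead of $X$, then {\rm(\ref{e:upperH})} holds for every $0<H<1$.
\end{thm}

\begin{rem}
For $H>1/2$, ignorance of $b$, $g$ and $\s$ therefore costs no more than ignorance of $\s$ alone. The local normalization used to remove $g$ follows the idea of \cite{KS}. Restriction to low frequencies is familiar from local Whittle estimation \cite{Ro}, where its purpose is to reduce bias. The profile $1/(1+x^a)$ is the extremal function of an inequality of Carlson type (see \cite{LMPP}).
\end{rem}

\subsection{Diffusion coefficient estimators}

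The parameter $\s$ has a meaning only when $F$ is given. In the next theorem all statistics are therefore computed from $Y$. Put
\[
\widehat\Gamma(l)=\frac1n\sum_{k=1}^{n-K-1}\D^{(2)}_kY\,\D^{(2)}_{k+|l|}Y,\qquad
\Psi_n(h)=h\ln n+\frac12\ln\frac{\sum_{|l|\ls K}\tilde c_0(l)\widehat\Gamma(l)}{\sum_{|l|\ls K}\tilde c_0(l)R_h(l)}\,,
\]
\[
\widehat\s_n=e^{\Psi_n(\widehat H_n)},\qquad \check\s_n=e^{\Psi_n(H)},\qquad
\check H_n=\widetilde H_n-\frac{\Psi_n(\widetilde H_n)-\ln\s}{\Psi_n'(\widetilde H_n)}\,.
\]
The estimator $\check\s_n$ is meant for known $H$, and $\check H_n$ for known $\s$.

\begin{thm}\label{t:sigma}
Let {\rm(A)} hold with any $0<H<1$ and $\s>0$. Then a.s.
\[
\limsup_{n\to\infty}\frac{|\widehat\s_n/\s-1|}{r_n\ln n}\ls\frac1\kappa\,,\qquad
\limsup_{n\to\infty}\frac{|\check\s_n/\s-1|}{r_n}\ls1,\qquad
\limsup_{n\to\infty}\frac{|\check H_n-H|}{r_n/\ln n}\ls1 .
\]
\end{thm}

Thus all four bounds of Theorem \ref{t:lower} are exact. For $H=1/2$ we have $2r_n=(128/3)^{1/4}n^{-1/2}(\ln n\,\ln_2n)^{1/4}$, and in this case the diffusion coefficient may be a random process.

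\begin{thm}\label{t:ito}
Let $X_t=x_0+\int_0^tb_s\,ds+\int_0^t\s_s\,dB^{1/2}_s$ be an It\^o process, where $(\s_t)$ is continuous and adapted and $\int_0^1b_s^2\,ds<\infty$ a.s. Let $M$ be the least element of $\mathcal M$ which is not below $n(6\ln_2n/\ln n)^{1/2}$, and put
\[
Q_n(X)=\sum_{j,k=1}^ne^{-M|j-k|/n}\,\D^{(1)}_jX\,\D^{(1)}_kX .
\]
Then a.s.
\[
\limsup_{n\to\infty}\frac{\sqrt n}{(\ln n\,\ln_2n)^{1/4}}\,\Big|Q_n(X)-\int_0^1\s_t^2\,dt\Big|
\ls\Big(\frac{128}3\Big)^{1/4}\Big(\int_0^1\s_t^4\,dt\Big)^{1/2}.
\]
No estimator satisfies this inequality for all such processes with a smaller constant.
\end{thm}

\begin{rem}
The statistic $Q_n$ is a realized kernel. Such statistics were designed in \cite{BHLS} to remove observation noise. Here the observations are exact, and the kernel serves to damp aliasing.
\end{rem}

\section{Comparison of the estimators}

The standard deviation of the leading term of $\widehat H_n-H$ is of order $M_n^{-1/2}$, which exceeds $n^{-1/2}$. Nevertheless, almost sure optimality is compatible with efficiency in the usual sense.

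\begin{cor}\label{c:both}
Under the conditions of Theorem \ref{t:H}, let $H^\circ_n$ be any estimator for which $\sqrt n(H^\circ_n-H)$ is bounded in probability. Put $H^*_n=H^\circ_n$ if $|H^\circ_n-\widehat H_n|\ls r_n(\widetilde H_n)(\ln_2n)^{-1/4}$, and $H^*_n=\widehat H_n$ otherwise. Then $H_n^*$ satisfies {\rm(\ref{e:upperH})} and $\pr(H^*_n=H^\circ_n)\to1$.
\end{cor}

For fBm one may take as $H_n^\circ$ the efficient estimator of \cite{FT}. The resulting estimator is optimal in both senses.

The central limit theorem for the estimator of $\s^2$ in \cite{KMe} assumes an estimator of $H$ with almost sure error $o(n^{-1/2}/\ln n)$. By Theorem \ref{t:lower}(c), an estimator computed from the same grid can have this property only for a null set of values of $H$, even if $\s$ is known.

Two of the estimators in \cite{KMe} use only grids whose size is a cube or a fourth power. Suppose that $n$ runs through the $d$th powers. Then Theorems \ref{t:lower}, \ref{t:H} and \ref{t:sigma} hold with $d^{-1}\ln n$ in place of $\ln n$ in (\ref{e:M}), so $r_n$ is merely multiplied by $d^{-1/(4H+2)}$. Two changes are needed in the proofs. In Step 4 of Proposition \ref{p:T} one takes $t=(1+\eta)d^{-1}\ln n$. In subsection \ref{s:lower} one takes $q$ to be a $d$th power and keeps only the $d$th powers in $\mathcal N_j$. Lacunary sequences of grids, such as the dyadic one, are not covered.

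All these comparisons are asymptotic and concern logarithmic factors. We do not claim a gain at moderate sample sizes.

\section{Preliminaries}

As in \cite{KMe}, $O_\omega$ and $o_\omega$ denote bounds which hold a.s.\ with random constants. We write $O_\omega(n^{\alpha+})$ for a quantity which is $O_\omega(n^{\alpha+\eta})$ for every $\eta>0$. Constants $C$ may depend on the parameters. We put $e(x)=\exp(2\pi\mathrm ix)$.

\subsection{Gaussian quadratic forms}

An element of the second Wiener chaos can be written as $Z=\sum_k\lambda_k(\eta_k^2-1)$ with independent standard normal $\eta_k$. Then $\Var Z=2\sum\lambda_k^2$, and $\|Z\|=\max|\lambda_k|$ is the operator norm of its kernel. Expanding $\ln\E e^Z=-\sum_k\big(\lambda_k+\frac12\ln(1-2\lambda_k)\big)$ gives
\begin{equation}\label{e:laplace}
\big|\ln\E e^Z-\tfrac12\Var Z\big|\ls2\|Z\|\Var Z\qquad\text{if }\|Z\|\ls1/4 .
\end{equation}
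The same expansion shows that $\pm Z$ is sub-gamma with variance factor $\Var Z$ and scale $2\|Z\|$. Hence (see \cite[Section 2.4]{BLM})
\begin{equation}\label{e:tail}
\pr\big(|Z|>\sqrt{2t\Var Z}+2t\|Z\|\big)\ls2e^{-t},\qquad t>0.
\end{equation}
Let $(G_t)$ and $(G'_t)$ be jointly Gaussian centered families, indexed by an interval of integers or of reals. Suppose that the rows of both covariance kernels have absolute sums, or integrals, at most $D$. Then both covariance operators have norm at most $D$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:norm}
\Big\|\int(G_tG'_t-\E G_tG'_t)\,dt\Big\|\ls D,
\end{equation}
with a sum instead of the integral in the discrete case.

\subsection{Some facts about fBm}

The two-sided fBm has the representation $B^H_t=\int_\R(e(t\lambda)-1)f_H(\lambda)^{1/2}\,W(d\lambda)$, where $W$ is a Hermitian complex white noise. Its paths are locally H\"older of every order below $H$, and $|R_H(l)|\ls C(1+|l|)^{2H-4}$. The functions $R_h(l)$, $\dot R_h(l)$, $\ddot R_h(l)$ are bounded uniformly in $l$ and locally uniformly in $h$. Comparing second differences at steps $1$ and $2$ gives
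\begin{equation}\label{e:pilot}
6+8\rho_H(1)+2\rho_H(2)=2^{2H}.
\end{equation}

Let $z_0$ be standard normal and let $z_1,z_2,\dots$ be circular complex normal with $\E|z_k|^2=1$, all independent. Put $z_{-k}=\bar z_k$. In our normalization, Picard's theorem \cite[Theorem 6.13]{Pi} reads as follows. (For $H=1/2$ the two laws coincide.)

\begin{thm}[Picard]\label{t:picard}
For $0<H<1$ and $T<1$, the law on $C[0,T]$ of the process
\[
\big((2\pi)^aA_H\big)^{1/2}z_0t+\sum_{k\ne0}f_H(k)^{1/2}z_k\big(e(kt)-1\big)
\]
is equivalent to the law of $B^H$.
\end{thm}

\subsection{Some integrals}

Put $\mu=-(\pi/a)\cot(\pi/a)$, $\phi_0(x)=2$, $\phi_1(x)=-2(\ln x-\mu)$ and $I_i=\int_0^\infty\phi_i^2(x)(1+x^a)^{-1}dx$. For $0<u<a$ we have $\int_0^\infty x^{u-1}(1+x^a)^{-1}dx=(\pi/a)/\sin(\pi u/a)$. The first two derivatives of the logarithm of this function at $u=1$ are $\mu$ and $\kappa^2$. Therefore
\[
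I_0=4\kappa,\qquad I_1=4\kappa^3,\qquad\int_0^\infty\frac{\phi_1(x)}{1+x^a}\,dx=0 .
\]
Integration by parts gives $a\int_0^\infty x^a\phi_i^2(1+x^a)^{-2}dx=\int_0^\infty(x\phi_i^2)'(1+x^a)^{-1}dx=I_i$. Hence
\begin{equation}\label{e:int}
\int_0^\infty\frac{\phi_i^2(x)}{(1+x^a)^2}\,dx=\frac{2H}a\,I_i,\qquad
\int_0^\infty\frac{x^a\phi_i^2(x)}{(1+x^a)^2}\,dx=\frac{I_i}a\,.
\end{equation}
Let $r_{n,0}=r_n$ and $r_{n,1}=r_n/\kappa$. The definitions of $M_n$ and $r_n$ amount to the two identities
\begin{equation}\label{e:balance}
r_{n,i}^2M_n\,\frac{2HI_i}a=2\ln_2n,\qquad
\frac{r_{n,i}^2M_n}{4\zeta(a)(M_n/n)^a}\,\frac{I_i}a=2\ln n .
\end{equation}

\section{Properties of the increments}

Almost sure statements are preserved under an absolutely continuous change of law. In this section and in subsection \ref{s:upper} we therefore take $Y=\s B^H$, with $B^H$ two-sided. Put
\[
\xi_k=n^H\D^{(2)}_kB^H,\qquad \widehat R(l)=\frac1n\sum_{k=0}^{n-1}\xi_k\xi_{k+l},\qquad k,l\in\Z .
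\]
For an integer interval $\Lambda$ and any $l$, the centered sum of $\xi_k\xi_{k+l}$ over $k\in\Lambda$ has norm at most $C$, by (\ref{e:norm}). Its kernel has rank at most $2|\Lambda|$, so its variance is at most $C|\Lambda|$. By (\ref{e:tail}) with $t=5\ln n$ and the Borel--Cantelli lemma,
\begin{equation}\label{e:sums}
\sum_{k\in\Lambda}\big(\xi_k\xi_{k+l}-R_H(l)\big)=O_\omega\big(\sqrt{|\Lambda|\ln n}+\ln n\big)
\end{equation}
uniformly in $\Lambda\subset[-n,2n]$ and $|l|\ls K$. In particular, $\xi_k^2=O_\omega(\ln n)$ and $\widehat R(-l)=\widehat R(l)+O_\omega(n^{-1+})$ in this range.

\begin{lem}\label{l:rho}
Suppose that $H>1/2$, or that $X=Y$. Then for some $\alpha>1/2$, uniformly in $|l|\ls K$,
\[
\widehat\rho(l)-\rho_H(l)=\frac{\widehat R(l)-\rho_H(l)\widehat R(0)}{R_H(0)}+O_\omega(n^{-\alpha}).
\]
Consequently $\widehat\rho(l)-\rho_H(l)$ and $\widetilde H_n-H$ are $O_\omega(n^{-1/2+})$.
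\end{lem}

\begin{proof}
We may take $l\gs0$. Let $H>1/2$ and put $y_k=\s^2F'(Y(t^n_k))^2$. These numbers are a.s.\ bounded away from zero and infinity, and $|y_k-y_{k'}|\ls O_\omega(n^{-H+})|k-k'|^H$. Taylor's formula gives
\[
n^{2H}\D^{(2)}_kX\,\D^{(2)}_{k+l}X=y_k\xi_k\xi_{k+l}+O_\omega(n^{-H+}).
\]
Let $\bar y$ be the mean of $y_k$ over a block $\Lambda$. As in \cite{KMi}, we use the Love--Young inequality (see \cite{DN}). It applies to the sequence $y_k$ and the partial sums in (\ref{e:sums}), because $H+1/2>1$. Since $\sum_\Lambda(y_k-\bar y)=0$, we obtain
\[
\sum_{k\in\Lambda}(y_k-\bar y)\xi_k\xi_{k+l}=\sum_{k\in\Lambda}(y_k-\bar y)\big(\xi_k\xi_{k+l}-R_H(l)\big)=O_\omega(n^{-H+})|\Lambda|^{H+1/2}.
\]
As $|\Lambda|\sim n^{3/4}$, it follows that
\[
\frac{n^{2H}}{\bar y|\Lambda|}\sum_{k\in\Lambda}\D^{(2)}_kX\,\D^{(2)}_{k+l}X=\frac1{|\Lambda|}\sum_{k\in\Lambda}\xi_k\xi_{k+l}+O_\omega(n^{-H/4-3/8+}),
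\]
where $H/4+3/8>1/2$. If $X=Y$, this holds for all $H$ without the remainder.

By (\ref{e:sums}), the mean on the right is $R_H(l)+O_\omega(n^{-3/8+})$. So the ratio attached to $\Lambda$ in the definition of $\widehat\rho(l)$ equals
\[
\rho_H(l)+\frac1{R_H(0)|\Lambda|}\sum_{k\in\Lambda}\big(\xi_k\xi_{k+l}-\rho_H(l)\xi_k^2\big)+O_\omega(n^{-\alpha})
\]
for some $\alpha\in(1/2,3/4)$. Average over the blocks, using $k_n|\Lambda|=n(1+O(n^{-3/4}))$. The $K+1$ missing indices contribute $O_\omega(n^{-1+})$. The last assertion follows from (\ref{e:sums}) and (\ref{e:pilot}).
\end{proof}

Let $\mathcal M_n$ consist of the least element of $\mathcal M$ not below $M_n(H)$ and of its two neighbours. Near $M_n$ the gaps between the logarithms of the elements of $\mathcal M$ are asymptotic to $1/\ln_2n$. Hence $M\sim M_n$ for $M\in\mathcal M_n$. Moreover, by Lemma \ref{l:rho}, a.s.\ $\widetilde M_n\in\mathcal M_n$ for all large $n$. In the rest of this section $M\in\mathcal M_n$, $\eps=M/n$ and $c_i(l)=c_i(l;H,M)$. The relative size of aliasing is
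\[
\tau_H(\lambda)=\sum_{m\ne0}\frac{f_H(\lambda+m)}{f_H(\lambda)}\sim2\zeta(a)|\lambda|^a,\qquad\lambda\to0 .
\]

\begin{lem}\label{l:c}
For every $k\gs0$ and large $n$, locally uniformly in $h\in(0,1)$,
\begin{equation}\label{e:decay}
|c_i(l;h,M)|+|\partial_hc_i(l;h,M)|\ls C_k(\ln n)^5(1+|l|/\ln n)^{-k}.
\end{equation}
Moreover, with sums over $|l|\ls K$,
\begin{align*}
\sum c_1(l)R_H(l)&=O\big((\ln n)^{-3/4}\big),&\sum c_1(l)\dot R_H(l)&\to1,\\
\sum c_0(l)R_H(l)&\to1/2,&\sum c_0(l)\dot R_H(l)&=O(\ln_2n).
\end{align*}
\end{lem}

\begin{proof}
On the support of $w_i$ we have $\eps x=(\ln n)^{-1/a+o(1)}$, so $1/\ln n\ls\eps x\ls1/4$. The $k$th derivative in $\lambda$ of $w_i(\lambda/\eps)/(\eps p_h(\lambda))$ is therefore at most $C_k(\ln n)^{5+k}$. The same holds after one differentiation in $h$. Integration by parts gives (\ref{e:decay}). In particular, $\sum_{|l|>K}|c_i(l)|$ decays faster than any power of $\ln n$, and we may extend the four sums to $\Z$.

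The function $\hat c_i(\lambda)=\sum_lc_i(l)e(l\lambda)$ has period $1$ and equals $w_i(|\lambda|/\eps)/(2\eps p_H(\lambda))$ on $[-1/2,1/2]$. Hence
\[
\sum_{l\in\Z}c_i(l)R_h(l)=\int_0^\infty w_i(x)\frac{f_h(\eps x)}{f_H(\eps x)}\big(1+\tau_h(\eps x)\big)\,dx .
\]
Here $\int|w_i|\ls C$, and both $\tau_H(\eps x)$ and $|\dot\tau_H(\eps x)|$ are at most $(\ln n)^{-1+o(1)}$. Also $\dot f_H(\eps x)/f_H(\eps x)=\dot A_H/A_H-2\ln\eps-2\ln x$. It remains to use
\[
\int w_0=\frac12,\qquad\int w_1=0,\qquad-2\int w_1(x)\ln x\,dx=1 .
\]
\end{proof}

\begin{prop}\label{p:T}
Let $T^{(i)}_{n,M}=\sum_{l\in\Z}c_i(l)\big(\widehat R(l)-R_H(l)\big)$, $i=0,1$. Then $\Var T^{(i)}_{n,M}=O(1/M_n)$ and
\[
\limsup_{n\to\infty}\max_{M\in\mathcal M_n}\frac{|T^{(i)}_{n,M}|}{r_{n,i}}\ls1\qquad a.s.
\]
The terms with $|l|>K$ contribute $o_\omega(n^{-1/2})$ to $T^{(i)}_{n,M}$.
\end{prop}

\begin{proof}
We omit the index $i$. By (\ref{e:decay}), the sum over $|l|>K$ has standard deviation $O(n^{-1/2}/\ln n)$ and norm $O(1/n)$. So the last assertion follows from (\ref{e:tail}).

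\emph{Step 1. The part shared by different grids.} Define the real stationary processes
\[
G_t=\frac1{2\sqrt M}\int e(t\lambda)\,w\Big(\frac{|\lambda|}M\Big)W(d\lambda),\qquad
G'_t=\frac1{\sqrt M}\int e(t\lambda)\,\chi_M\Big(\sqrt{\frac{|\lambda|}M}\,\Big)W(d\lambda).
\]
Note that $\chi_M(\sqrt x)=1$ on the support of $w$. Put
\[
S_M=\int_0^1(G_tG'_t-\E G_tG'_t)\,dt .
\]
This variable depends on $M$ but not on $n$. Let $\xi'_k=\sum_lc(l)\xi_{k+l}$, and let $Z_k$ and $Z'_k$ be the centered versions of $\xi_k\xi'_k$ and $\int_k^{k+1}G_{t/n}G'_{t/n}\,dt$. Then $T_{n,M}$ and $S_M$ are the means of $Z_k$ and $Z'_k$ over $0\ls k<n$.

\emph{Step 2. Covariances.} Every covariance or cross-covariance at lag $t$ of the processes $\xi$, $\xi'$, $G_{\cdot/n}$, $G'_{\cdot/n}$ is at most $n^{o(1)}(1+|t|)^{-2}$ in absolute value. For $\xi$ and $\xi'$ this follows from the decay of $R_H$ and from (\ref{e:decay}). A covariance involving $G$ or $G'$ is the Fourier transform of a smooth function supported in $1/\ln n\ls|\lambda|\ls1/4$, whose derivatives of order at most two are bounded by $n^{o(1)}$.

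By (\ref{e:norm}), the norms $\|S_M\|$ and $\|T_{n,M}\|$ are at most $n^{-1+o(1)}$. By Wick's formula, the stationary sequences $Z'$ and $Z-Z'$ have covariances at most $n^{o(1)}(1+|l|)^{-4}$ at lag $l$. So for each of these sequences the variance of the mean is $\Sigma/n+O(n^{-2+o(1)})$, where $\Sigma$ is the sum of all its covariances.

\emph{Step 3. Variances.} With respect to the white noise $n^{-1/2}W(n\,d\lambda)$, the variables $Z_k$ and $Z'_k$ are double Wiener integrals. Their kernels are $e(k(\lambda+\lambda'))$ times
\[
\Phi=\hat c(\lambda')\sqrt{p_H(\lambda)p_H(\lambda')}\qquad\text{and}\qquad
\Phi'=\frac{w(|\lambda|/\eps)}{2\eps}\,\chi_M\big(\sqrt{|\lambda'|/\eps}\,\big)\int_0^1e\big(t(\lambda+\lambda')\big)dt,
\]
respectively. A sequence of this form with symmetrized kernel $\Phi^{\rm s}$ has spectral density $u\mapsto2\sum_{m\in\Z}\int|\Phi^{\rm s}(\lambda,m+u-\lambda)|^2d\lambda$. Our kernels are continuous and are $O\big((1+|\lambda|)^{-a/2}(1+|\lambda'|)^{-a/2}\big)$ for fixed $n$. Thus the density is continuous and $\Sigma$ is its value at $u=0$.

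On the lines $\lambda+\lambda'=m$ both kernels are already symmetric. The kernel $\Phi'$ vanishes there if $m\ne0$. If $m=0$, it equals $\Phi$ for $|\lambda|\ls1/2$ and vanishes otherwise. Hence $\Sigma=\eps^{-1}\int_0^\infty w^2$ for $Z'$, while for $Z-Z'$
\[
\Sigma=2\int_{-1/2}^{1/2}\hat c^{\,2}p_H^2\big[(1+\tau_H)^2-1\big]d\lambda
=\frac1\eps\int_0^\infty w^2(x)\big[(1+\tau_H(\eps x))^2-1\big]dx .
\]
The last bracket is asymptotic to $4\zeta(a)(\eps x)^a$, uniformly on the support of $w$. Further, $w(x)\to\phi(x)/(I(1+x^a))$ and $|w(x)|\ls C(1+|\ln x|)/(1+x^a)$. By (\ref{e:int}),
\[
\Var S_M\sim\frac{2H}{aIM}\,,\qquad\Var(T_{n,M}-S_M)\sim\frac{4\zeta(a)\eps^a}{aIM}\,.
\]

\emph{Step 4. Almost sure bounds.} Fix $\eta>0$. For $M=\exp(j/\ln j)$ apply (\ref{e:tail}) to $S_M$ with $t=(1+\eta)\ln j$, and sum over $j$. Here $\ln j\sim\ln_2n$ when $M\in\mathcal M_n$. Apply (\ref{e:tail}) to $T_{n,M}-S_M$ with $t=(1+\eta)\ln n$, and sum over $n$ and the three values of $M$. In both cases the terms containing the norms are negligible. Let $\eta\to0$. By the Borel--Cantelli lemma and (\ref{e:balance}), a.s.
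\[
\limsup_{n\to\infty}\max_{M\in\mathcal M_n}\frac{|S_M|}{r_{n,i}}\ls\frac{2H}a\,,\qquad
\limsup_{n\to\infty}\max_{M\in\mathcal M_n}\frac{|T_{n,M}-S_M|}{r_{n,i}}\ls\frac1a\,.
\]
The two constants add up to $1$.
\end{proof}

\section{Proofs of the main Theorems}

\subsection{Proof of Theorem \ref{t:lower}}\label{s:lower}

For each $n$ we shall change the law of the path so that, on the $n$th grid, it imitates another parameter value. If $n$ is chosen at random, the change cannot be detected even from the whole path. The truncated second moment argument which shows this is standard in detection problems (see \cite{In}, \cite{DS}). Integration over the parameter as a way to exclude superefficiency goes back to Le Cam \cite{LC}.

\medskip\noindent\emph{\textbf{The periodic model.}} We use the parameter $\theta=(H,s)$, where $s=\ln\s$. The assertions about $|\s_n/\s-1|$ are equivalent to the same assertions about the error of an estimator of $s$. Fix $0<c<\gamma<1$ and an even integer $q$ so large that $L=1+1/q$ satisfies $L\gamma^2<1$. Let $\pr_\theta$ be the law on $C[0,1]$ of
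\begin{equation}\label{e:per}
Y_t=\sqrt{v_0}\,z_0t+\sum_{k\ne0}\sqrt{v_k}\,z_k\big(e(kt/L)-1\big),
\end{equation}
where
\[
v_k=v_k(\theta)=e^{2s}A_HL^{2H}|k|^{-a}\quad(k\ne0),\qquad v_0=e^{2s}(2\pi)^aA_HL^{2H-2}.
\]
By Theorem \ref{t:picard} with $T=1/L$ and self-similarity, $\pr_\theta$ is equivalent to the law of $\s B^H$. Since $F$ is fixed, an estimator is a function of the grid values of $Y$. It therefore suffices to work under $\pr_\theta$.

Let $N_j=j!$ and
\[
\mathcal N_j=\big\{n:\ N_j\ls n\ls\big(1+\tfrac1{2j}\big)N_j,\ \ n/q\text{ is an odd integer}\big\}.
\]
For numbers $x_{j,n}$ put
\[
\Av_Jx_{j,n}=\frac1J\sum_{j=J+1}^{2J}\frac1{|\mathcal N_j|}\sum_{n\in\mathcal N_j}x_{j,n}.
\]
Asymptotic relations below refer to $J\to\infty$ and are uniform in $J<j\ls2J$ and $n\in\mathcal N_j$. In particular, $n\sim N_j$, $\ln|\mathcal N_j|\sim\ln n\sim j\ln j$ and $\ln_2n\sim\ln J$.

Write $M=M_{N_j}(H)$ and $\beta_j=\ln M+\mu-\dot A_H/(2A_H)$, so that $\beta_j\sim\ln n$. The table lists, for each of the four assertions, the parameter set $\Theta$, the estimated coordinate $t(\theta)$ and the claimed bound $\varrho_n$. It also defines a vector $\mathbf h_j$, an index $i$ and a function $\psi$.
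\[
\begin{array}{c|c|c|c|c|c|c}
&\Theta&t(\theta)&\varrho_n&\mathbf h_j&i&\psi\\ \hline
\rm(a)&(0,1)\times\R&H&r_n/\kappa&(1,\beta_j)&1&\phi_1\\
\rm(a)&(0,1)\times\R&s&r_n\ln n/\kappa&(1,\beta_j)&1&\phi_1\\
\rm(b)&\{H\}\times\R&s&r_n&(0,1)&0&\phi_0\\
\rm(c)&(0,1)\times\{s\}&H&r_n/\ln n&(-1/\beta_j,0)&0&\phi_0-\phi_1/\beta_j
\end{array}
\]
Define the alternatives $\theta^\pm_j=\theta\pm\gamma r_{N_j,i}\mathbf h_j$. In every row $|t(\theta_j^\pm)-t(\theta)|\sim\gamma\varrho_n$.

\begin{prop}\label{p:transfer}
Fix $\theta$ and a sign. For each $n$ let $\varphi_n$ be a Borel function of the values of the path on the $n$th grid, with $0\ls\varphi_n\ls1$. Then
\[
\limsup_{J\to\infty}\Av_J\E_{\theta_j^\pm}\varphi_n\ls\E_\theta\limsup_{n\to\infty}\varphi_n .
\]
\end{prop}

\begin{proof}
\emph{Step 1. What the $n$th grid sees.} Put $\theta'=\theta_j^\pm$, $\delta=\pm\gamma r_{N_j,i}$, $\eps=M/n$ and $x_k=|k|/(LM)$. The number $m=Ln$ is an odd integer. By (\ref{e:per}), the grid values of $Y$ are the image, under a linear map not depending on $\theta$, of
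\[
d_0=\sqrt{v_0}\,z_0,\qquad d_k=\sum_{l\in\Z}\sqrt{v_{k+lm}}\,z_{k+lm},\quad1\ls k<m/2 .
\]
The numbers $|k+lm|$ occurring here are all distinct. So the $d_k$ are independent, and for $k\gs1$ they are circular normal with variance $D_k(\theta)=\sum_lv_{k+lm}(\theta)$.

For $k\ne0$ we have $\partial_s\ln v_k=2$ and $\partial_H\ln v_k=\phi_1(x_k)-2\beta_j$. The only term of $\ln v_k$ which is not affine in $\theta$ is $\ln A_H$. Hence
\[
\ln\big(v_k(\theta')/v_k\big)=\delta\psi(x_k)+O(\delta^2)
\]
uniformly in $k\ne0$. For $1\ls k<m/2$ we have $|\psi(x_{k+lm})|\ls C\ln(n(1+|l|))$, and therefore
\[
\big|v_{k+lm}(\theta')/v_{k+lm}-1-\delta\psi(x_{k+lm})\big|\ls n^{-1+o(1)}(1+|l|)^H .
\]
Since $a-H>1$, summation over $l$ gives
\begin{equation}\label{e:target}
D_k(\theta')=D_k(\theta)\big(1+O(n^{-1+o(1)})\big)+\delta\sum_l\psi(x_{k+lm})v_{k+lm}.
\end{equation}

\emph{Step 2. Two perturbations.} We produce the last term of (\ref{e:target}) partly by changing the variance of $z_k$ and partly by correlating $z_k$ with its aliases. For $1\ls k<m/2$ put
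\[
v_k^*=\sum_{0<|l|\ls j}v_{k+lm},\qquad z_k^*=\frac1{\sqrt{v_k^*}}\sum_{0<|l|\ls j}\sqrt{v_{k+lm}}\,z_{k+lm},
\]
and define $u_k$ and $u_k^*$ by
\begin{equation}\label{e:u}
u_k=\frac{\delta\psi(x_k)}{1+x_k^a},\qquad u_kv_k+u_k^*\sqrt{v_kv_k^*}=\delta\sum_l\psi(x_{k+lm})v_{k+lm}.
\end{equation}
Let $\mathcal K_j=\{k\gs1:j^{-1/4}\ls x_k\ls j^{1/4}\}$. As $\eps=j^{-1/a+o(1)}$ and $a<3$, this set lies in $[1,m/2)$. Put
\[
U_j=\sum_{k\in\mathcal K_j}u_k(|z_k|^2-1),\qquad V_n=\sum_{1\ls k<m/2}u_k^*\,\mathrm{Re}\big(z_k\overline{z_k^*}\big),\qquad
\mathcal L_n=\frac{e^{U_j+V_n}}{\E e^{U_j+V_n}}\,.
\]
The variable $U_j$ is the same for all $n\in\mathcal N_j$.

We estimate the variances by Riemann sums of mesh $1/(LM)$. Their summands are dominated by a decreasing integrable function of $x_k$. By (\ref{e:int}) and (\ref{e:balance}),
\begin{equation}\label{e:varU}
\Var U_j\ls\sum_ku_k^2\ls(1+o(1))\,\delta^2LM\,\frac{2HI_i}a=\big(2L\gamma^2+o(1)\big)\ln J .
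\end{equation}
In the same way,
\begin{equation}\label{e:rest}
\sum_{k\notin\mathcal K_j}u_k^2\ls C\delta^2Mj^{-1/4}\ln^2j\to0 .
\end{equation}
By convexity, $v_k^*\gs2v_m\sum_{l=1}^jl^{-a}$. Thus $v_k/v_k^*\ls(\eps x_k)^{-a}/(2\zeta(a)+o(1))$. The terms with $l\ne0$ on the right of (\ref{e:u}) add up to $O(|\delta|v_m\ln_2n)$, and $v_m\ls\sqrt{v_kv_k^*}$. Hence
\[
|u_k^*|\ls\frac{|\delta\psi(x_k)|\,x_k^{a/2}}{(1+x_k^a)\sqrt{(2\zeta(a)+o(1))\eps^a}}+C|\delta|\ln_2n .
\]
We have $n\delta^2(\ln_2n)^2=(\ln n)^{1/a+o(1)}=o(\ln n)$. So (\ref{e:int}) and (\ref{e:balance}) give
\begin{equation}\label{e:varV}
\Var V_n=\frac12\sum_k(u_k^*)^2\ls\frac{\delta^2LM}{4\zeta(a)\eps^a}\,\frac{I_i}a+o(\ln n)=\big(2L\gamma^2+o(1)\big)\ln|\mathcal N_j| .
\end{equation}
Finally, $\max|u_k|$, $\max|u_k^*|$, $\|U_j\|$ and $\|V_n\|$ are at most $n^{-1/2+o(1)}$.

\emph{Step 3. The density $\mathcal L_n$ imitates $\theta'$.} Change the underlying probability by the density $\mathcal L_n$. The pairs $(z_k,z_k^*)$ remain circular normal, independent of each other and of the remaining Gaussian coordinates. Their covariance matrices become
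\[
\begin{pmatrix}1-u_k\mathbf1_{\mathcal K_j}(k)&-u_k^*/2\\-u_k^*/2&1\end{pmatrix}^{-1}.
\]
The $d_k$ thus remain independent and normal. For $k\gs1$ their new variances are
\[
D_k(\theta)\big(1+O(n^{-1+o(1)})\big)+u_kv_k\mathbf1_{\mathcal K_j}(k)+u_k^*\sqrt{v_kv_k^*}\,.
\]
By (\ref{e:target}) and (\ref{e:u}), the relative difference between this number and $D_k(\theta')$ is at most $2|u_k|\mathbf1\{k\notin\mathcal K_j\}+n^{-1+o(1)}$. By (\ref{e:rest}), the sum of the squares of these differences tends to zero. Also $v_0(\theta')/v_0\to1$. Hence the Kullback--Leibler divergence between the two laws of $(d_k)$ tends to zero, and so does their total variation distance. Therefore
\begin{equation}\label{e:imitate}
\E_{\theta'}\varphi_n=\E\,\mathcal L_n\varphi_n(Y)+o(1),
\end{equation}
where $Y$ is the process (\ref{e:per}) with parameter $\theta$.

\emph{Step 4. Orthogonality.} We claim that all the variables $U_j$ and $V_n$ are pairwise uncorrelated. Two centered monomials $z_kz_{k'}-\E z_kz_{k'}$ are orthogonal unless their unordered pairs of indices coincide. The monomials in $U_j$ have $k+k'=0$ and $|k|\in\mathcal K_j$. The sets $\mathcal K_j$ are disjoint, because $M_{N_{j+1}}/M_{N_j}\sim j$.

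The monomials in $V_n$ have $|k+k'|\in\{lLn:1\ls l\ls j\}$, and these sets are disjoint for different $n$. Indeed, within one $\mathcal N_j$ an equality $ln=l'n'$ with $l>l'$ would force $n'/n>1+1/j$. For different $j$ it suffices to note that $jn<N_{j+1}$ when $n\in\mathcal N_j$. This proves the claim.

Consider a linear combination $Z$ of at most four of these variables, with bounded coefficients. Then $\|Z\|\ls N_J^{-1/3}$ and $\Var Z=O(J\ln J)$. By (\ref{e:laplace}),
\begin{equation}\label{e:gauss}
\E e^Z=\exp\big(\tfrac12\Var Z+o(1)\big).
\end{equation}

\emph{Step 5. The mixture cannot be detected.} We prove that
\begin{equation}\label{e:mix}
\E\,|\Av_J\mathcal L_n-1|\to0 .
\end{equation}
Choose $L\gamma^2<\gamma_1<\gamma_2<1$ and let
\[
E_n=\big\{U_j-\tfrac12\Var U_j\ls\gamma_2\ln J\big\}\cap\big\{V_n-\tfrac12\Var V_n\ls\gamma_2\ln|\mathcal N_j|\big\}.
\]
Take $\eta>0$ with $(1+\eta)\gamma_1<\gamma_2$. By (\ref{e:gauss}) and (\ref{e:varU}),
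\[
\E\,\mathcal L_ne^{\eta(U_j-\Var U_j/2)}=\exp\big(\tfrac12\eta(1+\eta)\Var U_j+o(1)\big)\ls2J^{\eta(1+\eta)\gamma_1}.
\]
By (\ref{e:varV}), the same holds for $V_n$ with $|\mathcal N_j|$ in place of $J$. Markov's inequality now yields $\E\,\mathcal L_n\mathbf1_{E_n^c}\to0$.

On $E_n$ we have $\mathcal L_n\ls2J^{\gamma_2}e^{V_n-\Var V_n/2}\ls2(J|\mathcal N_j|)^{\gamma_2}$. Thus, for $n\in\mathcal N_j$ and $n'\in\mathcal N_{j'}$, Step 4 gives
\[
\E\,\mathcal L_n\mathbf1_{E_n}\mathcal L_{n'}\ls
\begin{cases}1+o(1),&j\ne j',\\ 3J^{\gamma_2},&j=j',\ n\ne n',\\ 2(J|\mathcal N_j|)^{\gamma_2},&n=n'.\end{cases}
\]
The variable $\Av_J(\mathcal L_n\mathbf1_{E_n})$ therefore has mean $1-o(1)$ and second moment at most $1+o(1)+5J^{\gamma_2-1}$. It tends to $1$ in $L^2$, and (\ref{e:mix}) follows.

By (\ref{e:imitate}) and (\ref{e:mix}),
\[
\Av_J\E_{\theta_j^\pm}\varphi_n\ls\E\Big[(\Av_J\mathcal L_n)\sup_{n\gs N_J}\varphi_n(Y)\Big]+o(1)=\E_\theta\sup_{n\gs N_J}\varphi_n+o(1).
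\]
Letting $J\to\infty$ proves the proposition.
\end{proof}

\noindent\emph{\textbf{Completion of the proof.}} Let $\hat t_n$ be an estimator of $t(\theta)$. Let $\Theta_0$ be a relatively compact open box in $\Theta$, and put
\[
A=\Big\{(\theta,y)\in\Theta_0\times C[0,1]:\ \limsup_{n\to\infty}\frac{|\hat t_n(y)-t(\theta)|}{\varrho_n(\theta)}<c\Big\},\qquad
\Pi(d\theta,dy)=d\theta\,\pr_\theta(dy).
\]
We show that $\Pi(A)=0$. Given $\eta>0$, choose a Lipschitz function $G:\Theta\times C[0,1]\to[0,1]$ which vanishes for $\theta\notin\Theta_0$ and satisfies $\int|G-\mathbf1_A|\,d\Pi<\eta$. Let $y^{(n)}$ be the polygonal interpolation of $y$ on the $n$th grid, and put
\[
\varphi_n(\theta,y)=G(\theta,y^{(n)})\,\mathbf1\big\{|\hat t_n(y)-t(\theta)|>c\varrho_n(\theta)\big\}.
\]
Then $\limsup_n\varphi_n\ls G\mathbf1_{A^c}$. By Proposition \ref{p:transfer} and the reverse Fatou lemma, for either sign
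\begin{equation}\label{e:two}
\limsup_{J\to\infty}\Av_J\int\E_{\theta_j^\pm}\varphi_n(\theta,\cdot)\,d\theta\ls\eta .
\end{equation}

On compact subsets of $\Theta$, the maps $\theta\mapsto\theta_j^\pm$ differ from the identity by at most $n^{-1/2+o(1)}$ in the $C^1$ norm. Substitute $\vartheta=\theta_j^\pm$ in (\ref{e:two}). The Jacobian tends to $1$, and $G(\theta,y^{(n)})-G(\vartheta,y^{(n)})\to0$, both uniformly.

Each $\vartheta\in\Theta_0$ has one nearby preimage for each sign. The logarithmic derivative of $\varrho_n$ in $H$ is $O(\ln_2n)$, so $\varrho_n$ is asymptotic to $\varrho_n(\vartheta)$ at both preimages. Their $t$-coordinates differ by $(2\gamma+o(1))\varrho_n(\vartheta)$. Since $\gamma>c$, at least one of the two indicators equals $1$, whatever the value of $\hat t_n(y)$. Adding the two inequalities (\ref{e:two}), we get
\[
\limsup_{J\to\infty}\Av_J\int G(\vartheta,y^{(n)})\,\Pi(d\vartheta,dy)\ls2\eta .
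\]
By dominated convergence the left side equals $\int G\,d\Pi$. Hence $\Pi(A)\ls3\eta$, and so $\Pi(A)=0$.

By Fubini's theorem, for almost every $\theta\in\Theta_0$ the section of $A$ at $\theta$ is $\pr_\theta$-null. It is then null for the law of $\s B^H$, and for the law of every $Y$ as in (A). This conclusion no longer involves $L$. Letting $c\uparrow1$ and $\Theta_0\uparrow\Theta$ along sequences proves the theorem.\ \rule{0.5em}{0.5em}

\subsection{Proofs of Theorems \ref{t:H} and \ref{t:sigma} and of Corollary \ref{c:both}}\label{s:upper}

Take $n$ so large that $M=\widetilde M_n\in\mathcal M_n$. All sums below are over $|l|\ls K$. By Lemmas \ref{l:rho} and \ref{l:c},
\begin{equation}\label{e:plug}
\sum|c_i(l)|\ls C(\ln n)^6,\qquad\sum|\tilde c_i(l)-c_i(l)|=O_\omega(n^{-1/2+}).
\end{equation}

1. By Lemma \ref{l:c} and (\ref{e:plug}), the denominator in the definition of $\widehat H_n$ tends to $1/R_H(0)$. Taylor's formula gives $\rho_H(l)=\rho_{\widetilde H_n}(l)+(H-\widetilde H_n)\dot\rho_{\widetilde H_n}(l)+O_\omega(n^{-1+})$. Hence
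\[
\widehat H_n-H=\big(R_H(0)+o_\omega(1)\big)\sum c_1(l)\big(\widehat\rho(l)-\rho_H(l)\big)+O_\omega(n^{-1+}).
\]
By Lemma \ref{l:rho}, the last sum multiplied by $R_H(0)$ equals
\[
\sum c_1(l)\big(\widehat R(l)-R_H(l)\big)-\big(\widehat R(0)-R_H(0)\big)\sum c_1(l)\rho_H(l)+o_\omega(n^{-1/2}).
\]
The second term is $O_\omega(n^{-1/2}(\ln n)^{-1/4})$, by (\ref{e:sums}) and Lemma \ref{l:c}. Therefore
\begin{equation}\label{e:exp}
\widehat H_n-H=(1+o_\omega(1))\,T^{(1)}_{n,M}+o_\omega(n^{-1/2}),
\end{equation}
and Theorem \ref{t:H} follows from Proposition \ref{p:T}.

2. We have $\widehat\Gamma(l)=\s^2n^{-2H}\big(\widehat R(l)+O_\omega(n^{-1+})\big)$. By (\ref{e:sums}), (\ref{e:plug}) and Lemma \ref{l:c},
\[
\Psi_n(H)-\ln\s=\frac12\ln\Big(1+\frac{T^{(0)}_{n,M}+o_\omega(n^{-1/2})}{1/2+o_\omega(1)}\Big)=(1+o_\omega(1))\,T^{(0)}_{n,M}+o_\omega(n^{-1/2}).
\]
Proposition \ref{p:T} gives the bound for $\check\s_n$. The same estimates show that, uniformly for $|h-H|\ls n^{-1/3}$,
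\[
\Psi_n'(h)=\ln n+O_\omega(\ln_2n),\qquad\Psi_n''(h)=O_\omega(n^{0+}).
\]
Consequently
\begin{align*}
\ln\widehat\s_n-\ln\s&=(1+o_\omega(1))(\widehat H_n-H)\ln n+O_\omega(r_n),\\
\check H_n-H&=-(1+o_\omega(1))\,\frac{\Psi_n(H)-\ln\s}{\ln n}+O_\omega(n^{-1+}).
\end{align*}
This proves Theorem \ref{t:sigma}.

3. By Lemma \ref{l:rho}, $r_n(\widetilde H_n)\sim r_n$ a.s. So $H_n^*-\widehat H_n=o_\omega(r_n)$, and $H_n^*$ satisfies (\ref{e:upperH}). By (\ref{e:exp}) and the variance bound of Proposition \ref{p:T}, the sequence $\sqrt{M_n}(\widehat H_n-H)$ is bounded in probability. This property is also preserved under an absolutely continuous change of law. Both $M_n^{-1/2}$ and $n^{-1/2}$ are $o(r_n(\ln_2n)^{-1/4})$, so $\pr(H_n^*=H_n^\circ)\to1$.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{t:ito}}

The last assertion is Theorem \ref{t:lower}(b) for $X=\s B^{1/2}$. For the upper bound we may assume, by truncation, that $(\s_t)$ is bounded. Put $N_t=\int_0^t\s_s\,dB^{1/2}_s$, $V=\int_0^1\s_t^4\,dt$ and $\eps=M/n$. We must show that the error is at most $(4\sqrt V+o_\omega(1))(\ln_2n/M)^{1/2}$.

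The quadratic form $Q_n$ is nonnegative. Its value at the drift is at most $CM^{-1}\int_0^1b_s^2\,ds$. Thus $Q_n(X)^{1/2}-Q_n(N)^{1/2}=O_\omega(M^{-1/2})$, and it suffices to treat $Q_n(N)$. Let $\{\cdot\}$ denote the fractional part, and for $s\ls t$ put
\[
g_0(s,t)=e^{-M(t-s)},\qquad g_1(s,t)=\eps^{-1}\big(e^{\eps(\{nt\}-\{ns\})}-1\big)g_0(s,t).
\]
Then $|g_1|\ls Cg_0$. It\^o's formula gives
\[
Q_n(N)-\int_0^1\s_t^2\,dt=\frac2{\sqrt M}\,(Z_0+\eps Z_1),\qquad Z_i=\int_0^1G^i_t\,dN_t,\qquad G^i_t=\sqrt M\int_0^tg_i(s,t)\,dN_s .
\]

We compute the brackets of $Z_0$ and $Z_1$. By It\^o's formula and the stochastic Fubini theorem, for $u\in[0,1]$,
\[
\int_0^u\Big[(G^i_t)^2-M\int_0^tg_i^2(s,t)\s_s^2\,ds\Big]dt
=\int_0^u\Big[2M\int_s^ug_i(s,t)\int_0^sg_i(v,t)\,dN_v\,dt\Big]dN_s .
\]
By the Burkholder--Davis--Gundy and Minkowski inequalities, the integrand on the right has $L^p$ norm at most $C_pM^{-1/2}$ for every $p\gs2$. The same is then true of the integral. By the Borel--Cantelli lemma, it tends to zero a.s.\ for all rational $u$.

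Since $(\s_t)$ is continuous, $\eps\to0$ and $\int_0^1\int_0^1(x-y)^2dx\,dy=1/6$, we have
\[
M\int_0^u\int_0^tg_i^2(s,t)\s_s^2\,ds\,dt\to\alpha_i\int_0^u\s_t^2\,dt,\qquad\alpha_0=\frac12,\quad\alpha_1=\frac1{12}.
\]
Hence a.s.\ the measures $(G_t^i)^2dt$ converge weakly to $\alpha_i\s_t^2\,dt$. It follows that $\langle Z_i\rangle=\int_0^1(G^i_t)^2\s_t^2\,dt\to\alpha_iV$.

For each rational $v>0$ apply the martingale inequality $\pr(|Z_i|>\sqrt{2tv},\ \langle Z_i\rangle\ls v)\ls2e^{-t}$. The variable $Z_0$ depends on $n$ only through $M=\exp(j/\ln j)$, so for it we take $t=(1+\eta)\ln j$. For $Z_1$ we take $t=(1+\eta)\ln n$. The Borel--Cantelli lemma yields, a.s.,
\[
\limsup_{n\to\infty}\frac{|Z_0|}{\sqrt{\ln_2n}}\ls\sqrt V,\qquad\limsup_{n\to\infty}\frac{|Z_1|}{\sqrt{\ln n}}\ls\sqrt{V/6}\,.
\]
Since $\eps^2\ln n\sim6\ln_2n$, the required bound follows.\ \rule{0.5em}{0.5em}

\section*{Appendix}

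\subsubsection*{Condition (A) for the solution of the SDE}

Let $\mathcal I$ be an open interval containing $x_0$. Suppose that $b$ is locally Lipschitz on $\mathcal I$, that $g\in C^1(\mathcal I)$ is positive, and that $x\mapsto\int_{x_0}^xdu/g(u)$ maps $\mathcal I$ onto $\R$. Let $F$ be the inverse of this map. Then $F\in C^2(\R)$ and $F'=g\circ F>0$.

Let $H>1/2$, and let $X$ be an $\mathcal I$-valued solution of (\ref{e:sde}) with continuous paths of bounded $p$-variation for some $p<2$. By the chain rule for Riemann--Stieltjes integrals (see \cite{DN}), $Y=F^{-1}(X)$ satisfies
\begin{equation}\label{e:lamperti}
Y_t=\int_0^t\tilde b(Y_s)\,ds+\s B^H_t,\qquad\tilde b=(b/g)\circ F .
\end{equation}
For $H\ls1/2$ we take (\ref{e:lamperti}), with $X=F(Y)$, as the meaning of (\ref{e:sde}).

\begin{prop}
Every such solution on $[0,1]$ satisfies {\rm(A)}.
\end{prop}

\begin{proof}
If $\tilde b$ is bounded and Lipschitz, then by \cite[Section 3]{NO} there is an equivalent probability under which $Y/\s$ is a fBm with index $H$. In general, choose a bounded Lipschitz function which agrees with $\tilde b$ on $[-k,k]$, and let $Y^k$ be the corresponding solution. By uniqueness for ordinary differential equations, $Y=Y^k$ on $\{\sup_t|Y_t|<k\}$. So for every set $A$ which is null for the law of $\s B^H$ we have $\pr(Y\in A)\ls\sum_k\pr(Y^k\in A)=0$.
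\end{proof}

For the Gompertz process, $\mathcal I=(0,\infty)$, $F(y)=x_0e^y$ and $\tilde b(y)=\alpha-\beta\ln x_0-\beta y$.

\begin{thebibliography}{99}

\bibitem{BHLS} O.~E. Barndorff-Nielsen, P.~R. Hansen, A. Lunde, N. Shephard, Designing realized kernels to measure the ex post variation of equity prices in the presence of noise, \emph{Econometrica} 76 (2008), 1481--1536.

\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{BF} A. Brouste, M. Fukasawa, Local asymptotic normality property for fractional Gaussian noise under high-frequency observations, \emph{Ann. Statist.} 46 (2018), 2045--2061.

\bibitem{DH} J.~C. Duchi, S. Haque, An information-theoretic lower bound in time-uniform estimation, arXiv:2402.08794.

\bibitem{DN} R.~M. Dudley, R. Norvai\v sa, \emph{Concrete Functional Calculus}, Springer, 2011.

\bibitem{DS} L. D\"umbgen, V.~G. Spokoiny, Multiscale testing of qualitative hypotheses, \emph{Ann. Statist.} 29 (2001), 124--152.

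\bibitem{Fa} R.~H. Farrell, Asymptotic behavior of expected sample size in certain one sided tests, \emph{Ann. Math. Statist.} 35 (1964), 36--72.

\bibitem{FT} M. Fukasawa, T. Takabatake, Asymptotically efficient estimators for self-similar stationary Gaussian noises under high frequency observations, \emph{Bernoulli} 25 (2019), 1870--1900.

\bibitem{HS} X. Han, A. Schied, The roughness exponent and its model-free estimation, arXiv:2111.10301.

\bibitem{In} Yu.~I. Ingster, Some problems of hypothesis testing leading to infinitely divisible distributions, \emph{Math. Methods Statist.} 6 (1997), 47--69.

\bibitem{KMe} K. Kubilius, D. Melichov, On comparison of the estimators of the Hurst index and the diffusion coefficient of the fractional Gompertz diffusion process, arXiv:1607.03166.

\bibitem{KMi} K. Kubilius, Y. Mishura, The rate of convergence of estimate for Hurst index of fractional Brownian motion involved into stochastic differential equation, arXiv:1111.6711; \emph{Stochastic Process. Appl.} 122 (2012), 3718--3739.

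\bibitem{KS} K. Kubilius, V. Skorniakov, On some estimators of the Hurst index of the solution of SDE driven by a fractional Brownian motion, arXiv:1507.07180.

\bibitem{LMPP} L. Larsson, L. Maligranda, J. Pe\v cari\'c, L.-E. Persson, \emph{Multiplicative Inequalities of Carlson Type and Interpolation}, World Scientific, 2006.

\bibitem{LC} L. Le Cam, On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates, \emph{Univ. California Publ. Statist.} 1 (1953), 277--330.

\bibitem{LN} J.-M. Leahy, T. Nilssen, Scaled quadratic variation for controlled rough paths and parameter estimation of fractional diffusions, arXiv:2401.09299.

\bibitem{NO} D. Nualart, Y. Ouknine, Regularization of differential equations by fractional noise, \emph{Stochastic Process. Appl.} 102 (2002), 103--116.

\bibitem{Pi} J. Picard, Representation formulae for the fractional Brownian motion, \emph{S\'eminaire de Probabilit\'es XLIII}, Springer, 2011, 3--70. Theorem numbers refer to arXiv:0912.3168.

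\bibitem{Ro} P.~M. Robinson, Gaussian semiparametric estimation of long range dependence, \emph{Ann. Statist.} 23 (1995), 1630--1661.

\end{thebibliography}

\end{document}
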